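# Convex Polynomial Descriptions of Compact Pseudoconvex Level Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K=\{p\le 0\}$ be a compact convex subset of $R^n$, where $p$ is a polynomial whose gradient does not vanish on its real zero set. We ask whether $p$ can be replaced by a convex polynomial. In two or three variables it can, with no assumption on curvature: a polynomial multiple of $p$ with the same sign is convex on any prescribed ball, and on $R^n$ if the leading form of $p$ is positive definite. The same holds in every dimension if the complex projective hypersurface of $p$ is nonsingular. For every $n\ge4$, however, we construct a polynomial, pseudoconvex on $R^n$, with a compact level set that no finite system of convex polynomial inequalities describes.

## 1. Introduction

Generalized convex functions carry the theory of convex programming over to problems with nonconvex data. It is natural to ask when such a problem is only a convex one written in another way. Here we study this question for a polynomial constraint.

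**Definition 1.** A differentiable function $f$ on an open convex set is *pseudoconvex* (pcx) if $f(x')<f(x)$ implies $(x'-x)^T\nabla f(x)<0$.

**Definition 2.** An *algebraic body* is a nonempty compact convex set $K=\{x\in R^n:p(x)\le0\}$, $n\ge2$, where $p$ is a polynomial whose gradient does not vanish on its real zero set.

If a polynomial $f$ is pcx on $R^n$, every compact level set $\{f\le t\}$ with nonempty interior is an algebraic body.

The classical way to convexify $f$, studied by Fenchel [4] and Kannai [9], is to compose it with an increasing function. Avriel and Schaible [1] related this to the extended Hessians
$$H(x;r)=\nabla^2f(x)+r\nabla f(x)\nabla f(x)^T$$
and to bordered determinants. The method succeeds for pcx quadratics (see [1, Section 4]), but it can fail at flat points, where the bordered determinant vanishes.

If only the feasible set matters, one may instead multiply the constraint by a positive function. Smooth convex defining functions always exist; see Herbig and McNeal [7]. Helton and Nie [6] obtained polynomial ones when the boundary has positive curvature. Lasserre [11] showed that the Kuhn–Tucker theory survives for nondegenerate nonconvex descriptions of convex sets. To our knowledge, the existence of a convex polynomial description in the presence of flat points has not been decided. We show that the answer depends on the dimension.

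* If $n\le3$ and $\{p\le0\}$ is an algebraic body, then for every ball there is a polynomial $q$ such that, on that ball, $q>0$ and $qp$ is convex. If the leading form of $p$ is positive definite, the ball may be replaced by $R^n$. The same holds for all $n$ if the complex projective hypersurface of $p$ is nonsingular (Proposition 6).
* If $n\ge4$, there is a pcx polynomial on $R^n$ with a compact level set that is not the solution set of finitely many convex polynomial inequalities (Proposition 9).

Section 2 reduces the question to two inequalities on the boundary. Section 3 solves them by an explicit integral formula. Section 4 gives the counterexample, in which the obstruction lies on a complex curve.

We use the following facts from [2]. If $a,b$ are continuous semialgebraic functions on a compact semialgebraic set, and $a$ vanishes wherever $b$ does, then $|a|^m\le C|b|$ for large $m$ (Łojasiewicz's inequality). A semialgebraic function of $t>0$ is $O(t^{-m})$ at $0$ for some $m$. An irreducible polynomial with a real zero at which its gradient is nonzero divides every polynomial vanishing on its real zero set.

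## 2. Convexification in terms of extended Hessians

We write $u_\zeta=\zeta^T\nabla u$ and $u_{\zeta\zeta}=\zeta^T\nabla^2u\,\zeta$, also when $\zeta$ is a vector field. The letters $c,C$ denote positive constants that may change from line to line.

A twice continuously differentiable function $g$ on an open convex set is pcx if, on each compact subset,
$$g_{\zeta\zeta}\ge-C|g_\zeta|\qquad(|\zeta|=1).\tag{2.1}$$
Indeed, along a segment $e^{-Ct}g_\zeta$ is nondecreasing wherever it is negative, so $g_\zeta$ cannot pass from a nonnegative to a negative value. Inequality (2.1) holds on any compact set where $\nabla g\ne0$ and the *tangential Hessian*, the restriction of $\nabla^2g$ to $\nabla g^\perp$, is positive semidefinite. See [3] for the general criterion.

In this section $K$ is a compact convex set with nonempty interior and $C^\infty$ boundary $X$. A *defining polynomial* of $K$ is a polynomial that vanishes on $X$ and whose gradient there is a nonzero outer normal. It may have other zeros.

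Let $\rho$ be the signed distance to $X$, negative inside $K$. It is convex, and smooth near $X$ and outside $K$. Put $\nu=\nabla\rho$. A *collar* is a set $\{|\rho|\le d\}$ with $d>0$ small. For $x\in X$ and small $t$ we have
$$\nabla^2\rho(x+t\nu)=\nabla^2\rho(x)\,[I+t\nabla^2\rho(x)]^{-1}.\tag{2.2}$$

For a function $u$ smooth near $X$ we consider two conditions, each required for all $x\in X$ and all unit tangent vectors $v$ at $x$:
$$\text{(A)}\quad|u_v|\le C\sqrt{\rho_{vv}},\qquad\qquad\text{(B)}\quad|u_{vv}|\le C\sqrt{\rho_{vv}}.$$
Smooth multiples of $\rho$ satisfy both, so the conditions depend only on the values of $u$ on $X$. A smooth function of functions satisfying both conditions again satisfies both. Condition (B) is preserved on multiplication by a function satisfying both.

**Proposition 1.** *The components of $\nu$ and the function $x^T\nu$ satisfy (A) and (B).*

*Proof.* We have $\nu_v=\nabla^2\rho\,v$, and $|\nabla^2\rho\,v|^2\le C\rho_{vv}$ by semidefiniteness. For fixed $v$, the vector $\nu_{vv}$ is the gradient of $\rho_{vv}$, which is nonnegative and has bounded second derivatives on a collar. Taylor's formula gives $|\nu_{vv}|^2\le C\rho_{vv}$ on $X$; this is Glaeser's inequality [5]. Finally, on $X$ we have $(x^T\nu)_v=x^T\nu_v$ and $(x^T\nu)_{vv}=2\rho_{vv}+x^T\nu_{vv}$. □

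**Proposition 2.** *Let $f$ be a defining polynomial of $K$. If $1/|\nabla f|$ satisfies (B), then on a collar*
$$f_{\zeta\zeta}\ge-C\,(f^2+f_\zeta^2+\theta|f_\zeta|)\qquad(|\zeta|=1)\tag{2.3}$$
*with $\theta=1$. If it also satisfies (A), then (2.3) holds with $\theta=0$.*

*Conversely, $1/|\nabla f|$ satisfies (B) if $f$ is pcx near $K$, and both conditions if $f$ is convex near $K$.*

*Proof.* The function $w=\rho/f$ is smooth and positive near $X$, and equals $1/|\nabla f|$ on $X$. Differentiating $\rho=wf$ twice gives
$$wf_{\zeta\zeta}=\rho_{\zeta\zeta}-2w_\zeta f_\zeta-fw_{\zeta\zeta}.\tag{2.4}$$
The normal component of $\zeta$ is $\rho_\zeta=wf_\zeta+fw_\zeta$. Apply (B) to the tangential component of $\zeta$ at the nearest point of $X$. By (2.2) we obtain
$$|w_{\zeta\zeta}|\le C(\sqrt{\rho_{\zeta\zeta}}+|f_\zeta|+|f|).$$
Under (A) the same bound holds for $|w_\zeta|$, and in any case $w_\zeta$ is bounded. Substituting in (2.4) and absorbing the square roots into $\rho_{\zeta\zeta}$ proves (2.3).

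Now let $f$ be pcx, and let $v$ be a unit tangent vector at $x\in X$. At $x+t\nu$ there is a vector $\zeta=v+O(t)\nu$ with $f_\zeta=0$, and hence $f_{\zeta\zeta}\ge0$. By (2.2) and (2.4),
$$0\le2\rho_{vv}(x)-t\,w_{vv}(x)/w(x)+Ct^2$$
for all $t$ in a fixed interval about $0$. Taking $t=\pm c\sqrt{\rho_{vv}}$, or letting $t\to0$ if $\rho_{vv}=0$, gives (B). If $f$ is convex, then $|\nabla^2f\,v|^2\le Cf_{vv}\le C\rho_{vv}$ on $X$, which gives (A). □

For $\theta=0$, inequality (2.3) says that $H(x;C)\succeq-Cf^2I$. We next remove this error and extend the function away from $X$. Call a polynomial *admissible* if its leading form is positive definite, or if it is convex and at least $c|x|^2$ outside a compact set.

**Proposition 3.** *Let the defining polynomial $f$ satisfy (2.3), with $\theta=0$ or $1$. Then there are a collar $N$ and a polynomial $F\equiv f \pmod{f^2}$ with the following properties.*

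*(i) On $N$, the function $F$ has the sign of $\rho$, $\nabla F\neq0$, and*
$$F_{\zeta\zeta}\ge c(F^2+F_\zeta^2)-C\theta|F_\zeta|\qquad(|\zeta|=1).\tag{2.5}$$

*(ii) Let $\Xi_1,\dots,\Xi_j$ be polynomials whose common real zeros lie on $X$, let $M\geq2$ be even, and let $B$ be a ball. There are polynomials $e_i$, arbitrarily small in $C^2(N)$, such that*
$$g=F+\sum_i\Xi_i^Me_i$$
*has positive definite Hessian on $B\setminus N$.*

*(iii) If $\Xi_1$ is admissible, then for any given $d$ one can arrange in (ii) that $\nabla^2g\succeq c(1+|x|)^dI$ on $R^n\setminus N$.*

*Proof.* Let $C$ be the constant in (2.3). Choose a polynomial $m$ such that, near $K$ and for all unit $\zeta$,
$$m_{\zeta\zeta}-4C|m_\zeta|\ge2C+2,\qquad 2m-4m_\zeta^2\ge2C+1.$$
For the first inequality approximate $e^{\mu|x|^2}$ with $\mu$ large; for the second add a large constant. Put $f_1=f+f^2m$. Then
$$\begin{aligned}(f_1)_\zeta&=(1+2fm)f_\zeta+f^2m_\zeta,\\ (f_1)_{\zeta\zeta}&=(1+2fm)f_{\zeta\zeta}+2mf_\zeta^2+4ff_\zeta m_\zeta+f^2m_{\zeta\zeta}.\end{aligned}\tag{2.6}$$
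Take a collar $\{|\rho|\le d_0\}$ on which (2.3) holds, $\frac12\le1+2fm\le2$, $|f_1|<\frac12$, $\nabla f_1\ne0$, and $f_1$ has the sign of $\rho$. There $|f_\zeta|\le2|(f_1)_\zeta|+2f^2|m_\zeta|$. Since $4ff_\zeta m_\zeta\ge-f^2-4m_\zeta^2f_\zeta^2$, we get
$$(f_1)_{\zeta\zeta}\ge f^2+f_\zeta^2-4C\theta|(f_1)_\zeta|.$$

Choose $\eta>0$ with $f_1<-2\eta$ on $\{\rho=-d_0\}$. Then choose $d_1<d_0$ with $|f_1|<\eta$ on $N=\{|\rho|\le d_1\}$. On the compact set $\{d_1\le|\rho|\le d_0\}$ the tangential Hessian of $f_1$ is positive definite. Hence so is its extended Hessian for all large $r$, as in [1, proof of Proposition 9]. Put
$$G(t)=\frac{(1+t)^r-1}{r},\qquad F=G(f_1),$$
with $r$ a large integer. Then $\nabla^2F$ is positive definite on that set, and (i) holds.

The function
$$\psi=G(-2\eta)+\epsilon|x|^2+A\max(\rho-d_1,0)^3$$
is $C^2$ and has positive definite Hessian. For small $\epsilon$ and large $A$, we have $\psi<F$ on $N$ and $\psi>F$ on $\{|\rho|=d_0\}$. Let $\widetilde{\max}$ be the convolution of the maximum function on $R^2$ with an even mollifier of small support. Define $\gamma=\widetilde{\max}(F,\psi)$ on $\{|\rho|\le d_0\}$ and $\gamma=\psi$ elsewhere. Then $\gamma$ is $C^2$, equals $F$ on $N$, and has positive definite Hessian on $\{|\rho|\ge d_1\}$.

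The quotient $(\gamma-F)/\sum_i\Xi_i^M$, taken to be zero on $N$, is $C^2$ on $R^n$. Let each $e_i$ be one and the same polynomial, approximating this quotient in $C^2$ on a large ball. This proves (ii).

For (iii) we adapt a device of Kurdyka and Spodzieja [10]. Put $\Theta=\Xi_1^M$. If $\Xi_1$ has a positive definite leading form, let $\omega=1+|x|^2$. Otherwise let $\omega=1+|x|^2+\Xi_1-\min\Xi_1$. Outside a compact set, $\Theta\ge1$ and
$$2\Big(\frac{\Theta_\zeta}{\Theta}\Big)^2-\frac{\Theta_{\zeta\zeta}}{\Theta}\le CE,\qquad\text{where}\quad E=\frac{\omega_{\zeta\zeta}}\omega+\Big(\frac{\omega_\zeta}\omega\Big)^2\ge\frac1\omega.$$
In the first case this holds because the left side is $O(|x|^{-2})$. In the second it follows from $\Theta_{\zeta\zeta}\ge0$, $\omega\le C\Xi_1$ and $|(\Xi_1)_\zeta|\le|\omega_\zeta|+2|x|$.

Choose $R_0$ so that $\{\omega< R_0/2\}$ contains $N$ and this compact set. Carry out (ii) on a ball containing $\{\omega\le2R_0\}$, and add $\varphi=\Theta(\omega/R_0)^L$ to $g$. On $\{\omega\le R_0/2\}$ the factor $(\omega/R_0)^L$ tends to zero in $C^2$ as $L\to\infty$. Elsewhere, for $L\geq4$,
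$$\frac{\varphi_{\zeta\zeta}}\varphi\ge\frac{\Theta_{\zeta\zeta}}\Theta-2\Big(\frac{\Theta_\zeta}\Theta\Big)^2+LE\ge(L-C)E.$$
Thus $\varphi_{\zeta\zeta}\ge(\omega/R_0)^L/\omega$ there for large $L$. On $\{\omega\ge2R_0\}$ this exceeds any given polynomial in $|x|$ once $L$ is large enough. □

We shall compare three families of sets:

$\mathcal A_n$ = algebraic bodies in $R^n$.

$\mathcal P_n$ = members of $\mathcal A_n$ with a defining polynomial that is pcx on an open convex set containing the body.

$\mathcal C_n$ = members of $\mathcal A_n$ with a defining polynomial that is convex on such a set.

Clearly $\mathcal C_n\subset\mathcal P_n\subset\mathcal A_n$.

**Proposition 4.** *An algebraic body $K=\{p\le0\}$ belongs to $\mathcal P_n$ (respectively $\mathcal C_n$) if and only if it has a defining polynomial $f$ for which $1/|\nabla f|$ satisfies (B) (respectively (A) and (B)).*

*In that case, for every open ball $B\supset K$ there is a polynomial $g\equiv f\pmod{p^2}$ that is pcx (respectively convex) on $B$ and has the sign of $p$ there, provided $p$ divides $f$. If the leading form of $p$ is positive definite, one may take $B=R^n$.*

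*Proof.* Necessity is part of Proposition 2. For sufficiency apply Propositions 2 and 3 with $j=1$, $\Xi_1=p$ and $M=2$. On $N$ we have $g=F+F^2e$, where $e=(p/F)^2e_1$ is small in $C^2$. Formulas (2.6), with $F,e$ in place of $f,m$, together with (2.5) give
$$g_{\zeta\zeta}\ge-C\theta|g_\zeta|$$
on $N$. Off $N$ the Hessian is positive definite. So $g$ is pcx on $B$, and convex if $\theta=0$.

Since $g$ is a pcx defining polynomial, it is positive on $B\setminus K$ and nonpositive on $K$. An interior zero would be a critical point and hence a minimum, which is impossible. Finally, if $p$ divides $f$, then $p^2$ divides $g-f$. □

## 3. Convexification in terms of bordered determinants

Let $K=\{p\le0\}$ be an algebraic body with boundary $X$. Its *flat set* is
$$Z=\left\{x\in X:\ \det\begin{pmatrix}0&\nabla p(x)^T\\ \nabla p(x)&\nabla^2p(x)\end{pmatrix}=0\right\}.$$
This is the set where the least principal curvature of $X$ vanishes. At its points an increasing transformation may be of no help.

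**Example 1.** Let $p=x_1^4+x_2^4-(1+x_1/2)^4$. Then $K=\{\|x\|_4\le1+x_1/2\}$ is an algebraic body. At $(0,1)$ the vector $v=(2,1)^T$ satisfies $p_v=p_{vv}=0$, but $\nabla^2p\,v=(-6,12)^T\neq0$. Hence no extended Hessian of $p$ is positive semidefinite there.

By Proposition 4, we need a multiplier that makes the length of the gradient stationary in the flat directions. We obtain it by integrating along rays in the space of gradients. Put
$$\pi(x)=(\nabla p(x),\,x^T\nabla p(x))\in R^{n+1}.$$

**Proposition 5.** *Suppose that a real polynomial $\chi$ vanishes on $\pi(Z)$ but does not vanish identically on any line through the origin. Then for all large $m$ the polynomial*
$$q(x)=\int_0^1\chi(t\,\pi(x))^{2m}\,dt\tag{3.1}$$
*is positive on $X$, and $1/|\nabla(qp)|$ satisfies (A) and (B).*

*Proof.* Positivity follows from the hypothesis, since $\pi\ne0$ on $X$. Put $\tau=|\nabla p|$ and $\hat\nu=(\nu,x^T\nu)$. On $X$ we have $\pi=\tau\hat\nu$, and therefore
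$$|\nabla(qp)|=q\tau=V(\hat\nu,\tau),\qquad V(\eta,\tau)=\int_0^\tau\chi(t\eta)^{2m}\,dt.$$
Differentiate $V(\hat\nu,\tau)$ once or twice in a unit tangent direction $v$. Each term of the result is a bounded multiple of one of the following: a component of $\hat\nu_v$ or $\hat\nu_{vv}$, the derivative $\partial V/\partial\tau$, or the derivative $\partial^2V/\partial\tau^2$.

The components of $\hat\nu_v$ and $\hat\nu_{vv}$ are $O(\sqrt{\rho_{vv}})$ by Proposition 1. The two derivatives of $V$ are $O(|\chi(\pi(x))|^{2m-1})$. Since $\chi\circ\pi$ vanishes wherever the least principal curvature does, Łojasiewicz's inequality shows that they too are $O(\sqrt{\rho_{vv}})$ for large $m$. Thus $|\nabla(qp)|$ satisfies (A) and (B), and so does its reciprocal. □

This yields our first main result.

**Proposition 6.** *Let $K=\{p\le0\}$ be an algebraic body in $R^n$. Suppose that one of the following holds:*

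*(i) $n\le3$, or more generally $\dim Z\le1$;*

*(ii) the complex projective hypersurface defined by $p$ is nonsingular, or more generally $|\pi|$ is bounded away from zero on the complex zero set of $p$.*

*Then for every open ball $B\supset K$ there is a polynomial $q$, positive on $B$, such that $qp$ is convex on $B$. If the leading form of $p$ is positive definite, one may take $B=R^n$.*

*Proof.* By Propositions 4 and 5 it suffices to find $\chi$.

(i) The hypersurface $X$ is connected and analytic. It has positive curvature at a point farthest from the origin. Hence $\dim Z\le n-2$, and $n\le3$ implies $\dim Z\le1$.

The set $X$ contains no segment, since otherwise it would contain a line. So distinct points of $X$ have distinct outer normals, and a line through the origin contains at most two points of $\pi(X)$.

The real Zariski closure $W$ of the semialgebraic set $\pi(Z)$ has dimension at most one. A line contained in $W$ is therefore an irreducible component of $W$, and contains infinitely many points of $\pi(Z)$. It follows that $W$ contains no line through the origin. Take for $\chi$ a polynomial whose real zero set is $W$.

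(ii) Let $P(x_0,x)$ be the homogenization of $p$. Nonsingularity means that $\nabla P$ has no nonzero complex zero, so $|\nabla P(1,x)|\ge c$ by homogeneity. Where $p=0$, Euler's identity gives $\nabla P(1,x)=(-x^T\nabla p,\nabla p)$. Thus the first hypothesis implies the second.

The image under $\pi$ of the complex zero set is constructible, so its Zariski closure equals its Euclidean closure, which omits the origin. Hence some complex polynomial vanishes on this image and equals $1$ at the origin. Take its real part for $\chi$. □

In particular, let $f$ be a coercive pcx polynomial on $R^n$ whose leading form has no nonzero complex critical point. This form is nonnegative, and therefore positive definite. Also $|\nabla f|\to\infty$ on $\mathbb C^n$, so (ii) applies to $f-t$ unless $t$ is one of the finitely many complex critical values. Thus all but finitely many level sets of $f$ are level sets of polynomials convex on $R^n$.

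## 4. Pseudoconvex polynomials in four or more variables

Suppose that the flat directions of $X$ form a vector field on $Z$, and that this field is tangent to a complex curve in the complexification of $Z$. We shall see that the gradient of a convex defining polynomial must be constant along the curve. This is impossible if the curve joins a real point to a complex singular point of the hypersurface. The link between tangency along a curve and singular points is familiar from projective geometry [13]. Our task is to realize it on a level set of a pcx polynomial.

Let $n\ge4$, and write points as $\xi=(x,y,z)\in R^2\times R\times R^{n-3}$. For small $\delta>0$ put
$$\alpha=x_1+\delta^2x_1^7,\qquad s=\alpha^2+x_2^2,\qquad\sigma=y-k(x_1),$$
where $k(0)=k'(0)=0$ and $\delta k''=2\alpha\alpha''$. Thus $k''=84\delta x_1^5\alpha$. We work on
$$U=\{(x,y):|x|^{16}\le3/2,\ |y|\le2\}.$$
There $s^8\le2$, $s$ is comparable to $|x|^2$, and $0\le k''\le C\delta s^3$. Until the end of the proof of Proposition 7, constants are independent of $\delta$.

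For $\zeta\in R^3$ put $\zeta^*=(\alpha'\zeta_1,\zeta_2)$. For a function $\Psi$ of $(s,\sigma)$ the chain rule gives
$$\Psi_{\zeta\zeta}=\Psi_{ss}s_\zeta^2+2\Psi_{s\sigma}s_\zeta\sigma_\zeta+\Psi_{\sigma\sigma}\sigma_\zeta^2+2\Psi_s|\zeta^*|^2+k''(\delta\Psi_s-\Psi_\sigma)\zeta_1^2.\tag{4.1}$$
Define
$$\lambda=\frac{14-6s^8}{15-7s^8},\qquad a=-\frac{2s}{\delta\lambda},\qquad\beta=\frac{4s^8}{7-3s^8},\qquad v=\Big(\frac\alpha{\alpha'},\ x_2,\ a+\frac{k'\alpha}{\alpha'}\Big).$$
The field $v$ does not depend on $y$. It satisfies $s_v=2s$, $\sigma_v=a$ and $|v^*|^2=s$. Let
$$\phi=(s^4+\sigma^4)^2+\delta s\sigma^8+c_1\sigma+c_2\sigma^2+c_3\sigma^3,$$
where, with $\psi=c_1+2c_2\sigma$,
$$c_1=8\delta s^7,\qquad c_2=(28-2\lambda)\delta^2s^6,\qquad c_3=-\frac{\psi_{vv}-2\beta\psi_v+2\beta^2\psi}{6a^2}\bigg|_{\sigma=0}.$$
By (4.1),
$$c_3=\delta^3s^5S(s)-\tfrac16\delta^4\lambda^3s^4k''(\alpha/\alpha')^2,$$
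where $S$ is a rational function, independent of $\delta$, whose poles are among the zeros of $(15-7s^8)(7-3s^8)$. Hence $\phi$ is rational, has no poles on $U$, and
$$|\nabla^ic_j|\le C\delta|x|^{16-2j-i}\qquad(i=0,1,2;\ j=1,2,3).\tag{4.2}$$

Put $\Lambda=\phi+|z|^2-1$ and
$$K_0=\{\xi\in U\times R^{n-3}:\Lambda\le0\},\qquad X=\partial K_0,\qquad Z=\{\sigma=0,\ s^8+|z|^2=1\}.$$
Let $Q$ be the tangential Hessian of $\Lambda$ on $X$.

**Proposition 7.** *For small $\delta$ the set $K_0$ is compact and convex, with smooth boundary. The form $Q$ is positive definite on $X\setminus Z$. At each point of $Z$ with $x\ne0$, its kernel is spanned by $\hat v=(v,\beta z)$. Near such a point its least eigenvalue is at least a positive constant times $\sigma^2$.*

*Proof.* As $\delta\to0$, the function $\phi$ tends in $C^2(U)$ to $\phi^0=(|x|^8+y^4)^2$. So for small $\delta$ we have $\phi>1$ on $\partial U$, and
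$$D=(x,y)^T\nabla\phi+2(1-\phi)\ge1\quad\text{on }U.\tag{4.3}$$
Where $\Lambda=0$ we have $\xi^T\nabla\Lambda=D$. Therefore $X$ is a smooth radial graph over the sphere, and $Z=X\cap\{\sigma=0\}$.

*The flat direction.* Where $\phi<1$, consider the extended Hessian
$$H=\nabla^2\phi+\frac{\nabla\phi\nabla\phi^T}{2(1-\phi)}.$$
At $\sigma=0$, formula (4.1) gives
$$\phi_\zeta=8s^7(s_\zeta+\delta\sigma_\zeta),\qquad\phi_{\zeta\zeta}=56s^6(s_\zeta+\delta\sigma_\zeta)^2-4\lambda\delta^2s^6\sigma_\zeta^2+16s^7|\zeta^*|^2.$$
For $0<s<1$ it follows that
$$\zeta^TH\zeta=\frac{4s^6}{1-\lambda}(s_\zeta+\delta\lambda\sigma_\zeta)^2+4s^6\big(4s|\zeta^*|^2-s_\zeta^2\big).$$
Both terms are nonnegative and vanish for $\zeta=v$. Hence $Hv=0$. Moreover $\phi_v=-2\beta(1-s^8)$, so $\hat v$ is tangent to $X$ and $Q(\hat v)=v^THv=0$. By continuity these two facts hold on all of $Z$. The choice of $c_3$ gives, at $\sigma=0$,
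$$\frac{\partial}{\partial y}(v^THv)=\psi_{vv}+6a^2c_3-2\beta\psi_v+2\beta^2\psi=0.$$
In a basis containing $v$, then, the corresponding diagonal entry of $H$ is $O(\sigma^2)$ and the rest of its row is $O(\sigma)$. Thus $\det H=O(\sigma^2)$.

The determinant of $Q$ is $2^{n-3}\Delta/|\nabla\Lambda|^2$, where
$$\Delta=2(1-\phi)\det\nabla^2\phi+\nabla\phi^T\operatorname{adj}(\nabla^2\phi)\nabla\phi.$$
This is a polynomial in $\sigma$, and it equals $2(1-\phi)\det H$ where $\phi<1$. So it is divisible by $\sigma^2$ for $0<s<1$, and by analyticity for all $x$ under consideration.

*The region $|\sigma|\ge s$.* Put $\varrho=s^4+\sigma^4$. Since $s_{\zeta\zeta}\ge2|\zeta^*|^2$ and $\sigma_{\zeta\zeta}=-k''\zeta_1^2$, we have on $U$
$$\varrho_{\zeta\zeta}\ge7s^3|\zeta^*|^2+12\sigma^2\sigma_\zeta^2,$$
$$(s\sigma^8)_{\zeta\zeta}\ge\sigma^8|\zeta^*|^2-C\varrho\,(s^3|\zeta^*|^2+\sigma^2\sigma_\zeta^2).$$
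If $|\sigma|\ge s$, or if $\sigma_\zeta=0$, then (4.2) gives
$$|(c_j\sigma^j)_{\zeta\zeta}|\le C\delta\varrho\,(s^3|\zeta^*|^2+\sigma^2\sigma_\zeta^2).$$
Using $(\varrho^2)_{\zeta\zeta}\ge2\varrho\varrho_{\zeta\zeta}$, we obtain in either case
$$\phi_{\zeta\zeta}\ge\varrho\,(s^3|\zeta^*|^2+\sigma^2\sigma_\zeta^2)+\delta\sigma^8|\zeta^*|^2.$$
Thus $Q$ is positive definite where $|\sigma|\ge s$ and $\sigma\neq0$. At every point with $x\ne0$, it is positive definite on the tangent vectors that annihilate $\sigma$, and so has at most one nonpositive eigenvalue.

*The region $|\sigma|\le s$, $x\neq0$.* Put $\sigma=s\tau$, and use the coordinates $(s^{-1/2}\zeta^*,s^{-1}\sigma_\zeta)$ for $\zeta$. In these coordinates write the gradient and Hessian of $\phi$ as $s^8h$ and $s^8A$. Then $\Delta=\alpha'^2s^{20}\hat\Delta$, where
$$\hat\Delta=2(1-\phi)\det A+s^8h^T\operatorname{adj}(A)h.$$
Let $h_0,A_0,\hat\Delta_0$ be the corresponding quantities for $\phi^0$ at the point $(\alpha,x_2,\sigma)$.

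The function $\phi$ and the entries of $h$ and $A$ are polynomials in $\tau$ of bounded degree. By (4.1) and (4.2), their coefficients are bounded and differ from those for $\phi^0$ by $O(\delta)$, uniformly in $x$. Both $\hat\Delta$ and $\hat\Delta_0$ are divisible by $\tau^2$, the latter because $\phi^0$ is a polynomial in $y^4$. Hence
$$|\hat\Delta-\hat\Delta_0|\le C\delta\tau^2\qquad(|\tau|\le1).$$
On the other hand, $\operatorname{diag}(1,1,\tau^2)\preceq A_0\preceq CI$ and $|h_0|\ge1$. Therefore
$$\hat\Delta_0\ge\det A_0\,\big[2(1-\phi^0)+cs^8\big].$$
For points of $X$ we have $\phi^0\le\min(4s^8,1+C\delta)$, so the bracket is bounded below by a positive constant. It follows that $\hat\Delta\ge c\tau^2$ for small $\delta$, that is,
$$\Delta\ge cs^{18}\sigma^2.$$

Since $Q$ has at most one nonpositive eigenvalue, this proves the assertions about $Q$. By continuity $Q$ is positive semidefinite on all of $X$. A compact connected smooth hypersurface with this property bounds a convex set [12]. □

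From now on $\delta$ is fixed. Consider the complex curve
$$\Gamma(t)=\big(t,\ i\alpha(t),\ k(t),\ (1,0,\dots,0)\big),\qquad t\in\mathbb C.$$
It starts at a point of $Z$, and $s=\sigma=a=\beta=0$ on it. Consequently
$$\hat v(\Gamma(t))=\frac{\alpha(t)}{\alpha'(t)}\,\Gamma'(t).\tag{4.4}$$
Fix $t_0\in\mathbb C$ with $\alpha'(t_0)=0$. The next construction is possible because $\Gamma$ is not a straight line.

**Proposition 8.** *The set $K_0$ has a defining polynomial $f$ such that $1/|\nabla f|$ satisfies (B), and $f$ and $\nabla f$ vanish at $\Gamma(t_0)$.*

*Proof.* Let $r=|(x,y)|$, and let $K'$ be the projection of $K_0$ to the $(x,y)$-space.

*Step 1. There is an integer $J$ with the following property. If $W(x,y)$ is analytic near $K'$, $W_{vv}=0$ on $\{\sigma=0\}$, and $W-1$ vanishes to order $J+8$ at the origin, then $W$ satisfies (B).*

For a unit tangent vector $\hat\zeta=(\zeta,\zeta')$ of $X$, with $\zeta\in R^3$, put $E=|\sigma|+|\zeta\times v|$. Near a point of $Z$ with $x\ne0$, the least eigenvalue of $Q$ is simple and at least $c\sigma^2$. Its eigenvector varies smoothly and is parallel to $\hat v$ on $Z$. Also, $X$ is transversal to $\{\sigma=0\}$. Therefore $E\le C\sqrt{Q(\hat\zeta)}$ near that point. The same is clearly true near points of $X\setminus Z$.

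The best constant in this inequality on $\{r\ge t\}$ is thus a finite semialgebraic function of $t>0$. Hence, for some $J$,
$$r^JE\le C\sqrt{Q(\hat\zeta)}.$$
The hypotheses on $W$ give $\|\nabla^2W\|\le Cr^{J+4}$ and $|W_{vv}|\le C|\sigma|r^{J+4}$. Since $|v|^2\zeta=(v^T\zeta)v+v\times(\zeta\times v)$, we obtain
$$(|v|^4+|\sigma|)\,|W_{\zeta\zeta}|\le Cr^{J+4}E.$$
As $r^4\le C(|v|^4+|\sigma|)$, condition (B) follows.

*Step 2. Solving $w_{vv}=0$.* Write $D$ as a quotient of polynomials positive on $U$. Let $\Omega$ be the product of its numerator and of $\alpha'$, $\alpha/x_1$, $15-7s^8$ and $7-3s^8$, normalized by $\Omega(0)=1$. For a large odd $L$ put
$$e=1+(\Omega-1)^L.$$
This polynomial is positive on $U$ and divisible by $\Omega$, and $e-1$ vanishes to order $L$ at the origin. Let $\mathcal R$ be the ring of polynomials in $x_1,x_2,y$ and $1/e$. It contains $\phi$, $1/D$ and the components of $v$. Put
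$$b=\sigma_{vv}=-k''(\alpha/\alpha')^2.$$
Then $a/s$ and $b/x_1^8$ are units of $\mathcal R$. Moreover, $a_v\in a\mathcal R$ and $(x_1)_v\in x_1\mathcal R$.

Let $w_0=e^{-l}$, where the integer $l$ will be chosen last. Then
$$(w_0)_{vv}=w_0\big[l(l+1)e_v^2/e^2-l\,e_{vv}/e\big].$$
The only common complex zero of $x_1,s,\sigma$ is the origin. By the Nullstellensatz, given $L'$, we may take $L$ so large that $e_v$ and $e_{vv}$ lie in the ideal of $\mathcal R$ generated by $x_1^{L'}$, $s^{L'}$ and $\sigma$. Thus on $\{\sigma=0\}$
$$(w_0)_{vv}=-bh-2a^2\tilde h,\qquad h\in x_1^{L'-8}w_0\mathcal R[l],\quad\tilde h\in s^{L'-2}w_0\mathcal R[l].$$
Here $\mathcal R[l]$ denotes polynomials in $l$ with coefficients in $\mathcal R$. Define
$$j=h_v/b,\qquad w_1=h-2aj,\qquad w_2=\tilde h+2(aj)_v/a,\qquad w=w_0+\sigma w_1+\sigma^2w_2.$$
On $\{\sigma=0\}$ we find
$$w_{vv}=(w_0)_{vv}+bw_1+2a(w_1)_v+2a^2w_2=0.$$
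Furthermore $w=w_0(1+T)$, where $T\in\sigma\mathcal R[l]$ vanishes to order at least $L'-16$ at the origin. Fix $L'=J+24$, and then fix $L\ge J+8$.

*Step 3. Clearing denominators.* Put
$$u=e^l(1-T+T^2),\qquad f=u\Lambda/D.$$
The order of the pole of $T$ along $e=0$ is bounded independently of $l$. So for large $l$ the function $f$ is a polynomial divisible by $e^2$. Since $e$ vanishes at $\Gamma(t_0)$, so do $f$ and $\nabla f$.

We have $u>0$ on $U$, so $f$ is a defining polynomial of $K_0$. The difference $1/u-w=-T^3/u$ is divisible by $\sigma^3$. Therefore $W=1/u$ satisfies the hypotheses of Step 1. On $X$ we have $D=(\xi^T\nu)|\nabla\Lambda|$, and hence
$$1/|\nabla f|=(\xi^T\nu)\,W.$$
By Proposition 1 this satisfies (B). □

We can now prove our second main result.

**Proposition 9.** *For every $n\ge4$ there is a polynomial $g$, pcx on $R^n$, such that $K=\{g\le0\}$ is an algebraic body with the following property. For every defining polynomial of $K$, there is a point of $\partial K$ at which none of its extended Hessians is positive semidefinite.*

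*In particular, $K$ is not the solution set of finitely many inequalities $g_i\le0$ with polynomials $g_i$ that are convex on $K$.*

*Proof.* Apply Propositions 2 and 3, with $\theta=1$, to the polynomial $f$ of Proposition 8. The resulting $F$ has positive definite tangential Hessian on $N\setminus Z$. This follows from (2.5) off $X$ and from Proposition 7 on $X$. Put
$$\Xi=y^2-k^2+C_0(s^8+|z|^2-1).$$
On all of $R^2$ we have $(s^8)_{\zeta\zeta}\ge16\alpha^{14}\zeta_1^2$, $(k^2)''\le C\alpha^{14}$ and $k^2\le C\alpha^{16}$. So $\Xi$ is convex and admissible for large $C_0$. The common real zeros of $\Xi$ and $\sigma$ form $Z$, and both polynomials vanish on $\Gamma$.

By Łojasiewicz's inequality there is an even $M\ge4$ such that, on $N$, the least eigenvalue of the tangential Hessian of $F$ is at least $c(|\Xi|+|\sigma|)^{M-2}$. Proposition 3 gives
$$g=F+\Xi^Me_1+\sigma^Me_2,\qquad\nabla^2g\succeq c(1+|\xi|)^{M\deg\sigma}I\ \text{ off }N.$$
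If the $e_i$ have norm at most $\epsilon$ in $C^2(N)$, the first and second derivatives of $g-F$ on $N$ are $O(\epsilon(|\Xi|+|\sigma|)^{M-2})$. For small $\epsilon$, therefore, $g$ has nonzero gradient and positive semidefinite tangential Hessian on $N$. By (2.1) it is pcx on $R^n$. It is negative on the inner boundary of $N$ and positive on the outer one, so $K$ is an algebraic body.

These properties persist when a small affine function $\ell$ is added to $e_2$. Bertini's theorem [8, Théorème 6.3] states that if a morphism from an irreducible complex variety to affine space has an image of dimension at least two, then the preimage of a general hyperplane is irreducible. Apply it to $\xi\mapsto(\xi,g/\sigma^M)$ on $\{\sigma\ne0\}\subset\mathbb C^n$. For general real $\ell$, the zero set of $g+\sigma^M\ell$ off $\{\sigma=0\}$ is irreducible. This polynomial is not divisible by $\sigma$, because its real zero set is compact. It is not a proper power, because its gradient is nonzero there. We may therefore assume that $g$ is irreducible.

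Along $Z$, the functions $g$ and $F$ agree to second order. Thus $Z\subset\partial K$ and $g_{\hat v}=g_{\hat v\hat v}=0$ on $Z$. Also, $g$ and $\nabla g$ vanish at $\Gamma(t_0)$.

Let $G$ be a defining polynomial of $K$. Then $G=qg$ for some polynomial $q$. Hence $G_{\hat v}=G_{\hat v\hat v}=0$ on $Z$, and $\nabla G(\Gamma(t_0))=0$. Suppose that $G$ has a positive semidefinite extended Hessian at each point of $Z$. This matrix annihilates $\hat v$, and so
$$\nabla^2G\,\hat v=0\quad\text{on }Z.$$
Restrict this identity to the points $\big(x,k(x_1),(\sqrt{1-s^8},0,\dots,0)\big)$. It is analytic in $x$ near $0$, so it also holds for small complex $x$. Take $x=(t,i\alpha(t))$. By (4.4) the derivative of $\nabla G(\Gamma(t))$ vanishes for small $t$. Being a polynomial in $t$, the vector $\nabla G(\Gamma(t))$ is constant. Thus
$$\nabla G(\Gamma(0))=\nabla G(\Gamma(t_0))=0,$$
which contradicts the definition of a defining polynomial.

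Finally, suppose that $K=\{g_1\le0,\dots,g_m\le0\}$ with nonzero polynomials $g_i$ convex on $K$. Their product vanishes on $\partial K$, so some $g_i$ is a multiple of $g$. It is negative somewhere in $K$, and by convexity it is a defining polynomial. Its Hessian is positive semidefinite on $\partial K$, which we have just excluded. □

If $\Gamma$ is a straight line, even a pcx description can be ruled out.

**Example 2.** Repeat the construction with $\alpha=x_1$ and $k=0$. The proof of Proposition 7 is unchanged, and now $\Gamma(t)=(t,it,0,(1,0,\dots,0))$. For large $l$,
$$p_0=\big[(1+x_1^2)(15-7s^8)(7-3s^8)\big]^l\Lambda$$
is a defining polynomial of $K_0$ that vanishes with its gradient at $\Gamma(i)$.

Choose a smooth function $\gamma$ that equals $p_0$ on a collar $N$ and has the sign of $\rho$ everywhere. Let $\Xi$ be as above, and let $M$ be large and even. Approximate $(\gamma-p_0)/(\Xi^M+\sigma^M)$ on a large ball and add $\Xi^M(\omega/R_0)^L$, as in the proof of Proposition 3. This gives
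$$p=p_0+\Xi^Me_1+\sigma^Me_2,$$
with the $e_i$ of norm at most $\epsilon$ in $C^2(N)$. Off $N$, the polynomial $p$ has the sign of $\rho$ and $|p|\geq c(1+|\xi|)^{M+1}$. As before, we may assume that $p$ is irreducible.

The real zero set of $p$ is a normal graph over $X$. At the point over $\xi\in X$, the first and second derivatives of $p$ differ from those of $p_0$ at $\xi$ by $O(\epsilon(|\Xi(\xi)|+|\sigma(\xi)|)^{M-2})$. By Proposition 7 and Łojasiewicz's inequality, the tangential Hessian of $p$ is positive semidefinite on this graph when $\epsilon$ is small. So $K=\{p\le0\}$ is an algebraic body, and $p_{\hat v}=p_{\hat v\hat v}=0$ on $Z$.

Suppose that $G=qp$ is a pcx defining polynomial of $K$. Near $\Gamma(0)$, the function $W=1/(\partial G/\partial z_1)$ equals $1/|\nabla G|$ divided by a component of the unit normal. By Propositions 1 and 2, $W_{\hat v\hat v}=0$ on $Z$ near that point. Continuing analytically and using (4.4), we find that $W(\Gamma(t))$ is affine in $t$. Its reciprocal is a polynomial, and must therefore be a nonzero constant. But this polynomial vanishes at $t=i$. Hence $K\notin\mathcal P_n$.

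The relations between the three families are thus
$$\begin{array}{ll}\mathcal C_n=\mathcal P_n=\mathcal A_n&\text{for }n=2,3,\\[4pt] \mathcal C_n\subsetneq\mathcal P_n\subsetneq\mathcal A_n&\text{for }n\ge4.\end{array}$$
The equalities follow from Proposition 6, and the strict inclusions from Proposition 9 and Example 2. We do not know a description of $\mathcal C_n$ for $n\ge4$ purely in terms of the complex geometry of the flat set.
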